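\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Counting the Equilibria of Competitive Networked\\ SIS Spread over Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider competing viruses that spread over $n$ population nodes through pairwise and higher-order interactions (HOI), each virus having a strongly connected pairwise graph. For two viruses and three-body HOI, Gracy, Anderson, Ye and Uribe proved that the coexistence equilibria are generically finite in number and nondegenerate. We determine how many there can be. This model never has more than $7^n$ nondegenerate equilibria, of which at most $7^n-2\cdot3^n+1$ are coexistence equilibria, and both numbers are attained for every $n$. If the healthy state is exponentially stable and all equilibria are nondegenerate, the possible numbers of coexistence equilibria are exactly the even integers up to this maximum. If the within-node HOI are dominant among the HOI, the bounds cover degenerate equilibria too, so finiteness needs no genericity. For $m$ viruses and three-body HOI, the exact maximum number of nondegenerate equilibria is $(2^{m+1}-1)^n$, and on any fixed hypergraph all equilibria are hyperbolic for healing rates outside an algebraic hypersurface. For other interaction orders we obtain upper bounds, which we do not claim to be sharp.
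\end{abstract}

\section{Introduction}

The networked susceptible-infected-susceptible (SIS) model describes an infection that confers no immunity and moves between interconnected populations. With one virus, pairwise contacts and a strongly connected network, it has at most one endemic equilibrium \cite{LY}. Uniqueness can fail when two viruses compete for the same hosts \cite{Liu,YAL,AY}. It can also fail when infection is transmitted in groups, through higher-order interactions (HOI) \cite{Iacopini,CB,KBS}. The bivirus model on a hypergraph, introduced in \cite{Cui}, combines the two mechanisms. A basic problem is to say how many equilibria it has.

For the pairwise bivirus model, generic finiteness of the set of equilibria was established in \cite{YAL}. Anderson and Ye \cite{AY} added generic hyperbolicity, and derived lower bounds on the number of coexistence equilibria from index theory. Generic finiteness and nondegeneracy for three viruses with pairwise contacts were proved in \cite{tri}. Our starting point is the main theorem of Gracy, Anderson, Ye and Uribe \cite[Theorem~1]{GAYU}.\footnote{A journal version has since appeared \cite{GAYUj}. All our references to, and comparisons with, that work concern the arXiv text.} It concerns two viruses with three-body HOI, and says that the coexistence equilibria are finite in number and nondegenerate for almost all healing rates, and likewise for almost all pairwise infection matrices.

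That theorem leaves three matters open: a) it gives no bound on the number of equilibria; b) it gives no checkable condition under which a particular system has finitely many; and c) it does not exclude purely imaginary eigenvalues. Our contributions address these matters.
\begin{enumerate}[label=\roman*)]
\item For $m$ viruses with three-body HOI, and for at most two viruses with HOI of any order, we show that all equilibria are hyperbolic once the healing rates avoid an algebraic hypersurface. One may vary the pairwise contact rates instead; see Theorem~\ref{thm:hyp}.
\item If the infection terms have degree at most $d$, we show that there are at most $(1+d+\dots+d^m)^n$ nondegenerate equilibria, and we give a bound for each set of surviving viruses. Under an explicit condition on the terms of degree $d$, degenerate equilibria are covered as well; see Theorem~\ref{thm:upper} and Proposition~\ref{prop:dominant}.
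\item For three-body HOI ($d=2$), we show that all these bounds are attained simultaneously, for every $m$ and $n$; see Theorem~\ref{thm:sharp}. In the setting of \cite{GAYU}, the maximum number of nondegenerate coexistence equilibria is therefore exactly $7^n-2\cdot 3^n+1$.
\item For $m=d=2$, we find all possible numbers of equilibria of a system whose healthy state is exponentially stable and whose equilibria are nondegenerate; see Theorem~\ref{thm:all}.
\end{enumerate}

Several of our tools are borrowed. The nondegeneracy part of Theorem~\ref{thm:hyp} is the transversality argument of \cite{AY,tri,GAYU}. Counting complex solutions by deforming coefficients is a standard method \cite{MS}. The number $1+d+\dots+d^m$ is also the number of eigenvectors of a general tensor of order $d+1$ on $\C^{m+1}$, and our reference system is modeled on the diagonal tensor of Cartwright and Sturmfels \cite{CS}. Weak coupling of multistable units is a familiar source of many equilibria \cite{MacKay}, and a four-node bivirus example of this kind appears in \cite{AY}. The closest counting result we know is that of \c{C}elik, Isoldi, Portakal and Zucal \cite{Celik}, who show that the B\'ezout bound is sharp for feasible equilibria of Lotka--Volterra systems with HOI. In the present model the B\'ezout bound, which is $9^n$ for $m=d=2$, is exponentially too large, because the viruses at a node share one pool of susceptibles.

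\medskip
\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. The vectors $\zero$ and $\one$ have all entries $0$ and $1$. Vector inequalities are entrywise, and $a\gg b$ means that every entry of $a-b$ is positive. The symbol $\partial$ denotes a Jacobian, $\rho$ the spectral radius, and $\|\cdot\|$ the maximum norm or the matrix norm it induces. A matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. If $M$ has eigenvalues $\lambda_1,\lambda_2,\dots$, listed with multiplicity, we put
\[
\Delta(M)=\prod_{a<b}(\lambda_a+\lambda_b).
\]
This is symmetric in the eigenvalues, so it is a polynomial in the entries of $M$. A real matrix with $\det(M)\Delta(M)\neq0$ has no eigenvalue on the imaginary axis.

\section{Problem Formulation}

\subsection{Model}

Let $x_i^k$ be the fraction of node $i\in[n]$ infected with virus $k\in[m]$. Write $x^k=(x_1^k,\dots,x_n^k)^\top$ and $x=(x^1,\dots,x^m)$. Nobody carries two viruses, so the susceptible fraction of node $i$ is $s_i=1-\sum_k x_i^k$. The dynamics are
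\begin{equation}\label{eq:model}
\dot x_i^k=f_i^k(x):=-\delta_i^kx_i^k+s_iF_i^k(x^k),
\end{equation}
where $\delta_i^k$ is a healing rate and
\[
F_i^k(z)=\sum_j a_{ij}^kz_j+\sum_{j,h}b_{ijh}^kz_jz_h+\cdots
\]
is a polynomial of degree at most $d\geq1$ without constant term. A monomial of degree $e$ represents a group contact with $e$ infected individuals.

The model of \cite{GAYU} is the case $m=d=2$, with its scalar infection rates absorbed into $a_{ij}^k$ and $b_{ijh}^k$. As in that paper, group contacts may take place within a node, so repeated indices are allowed. The case $d=1$ is the classic pairwise model.

Put $D^k=\diag(\delta_i^k)$, $A^k=[a_{ij}^k]$ and $S=\diag(s_i)$. Let $Q^k$ be the quadratic part of $F^k$, and let $\tilde F^k(z)=F^k(z)-A^kz$ be its nonlinear part.

\begin{assumption}\label{as:1}
All $\delta_i^k$ are positive, and all coefficients of the $F_i^k$ are nonnegative.
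\end{assumption}
\begin{assumption}\label{as:2}
Every $A^k$ is irreducible. For $n=1$ this means $A^k>0$.
\end{assumption}

By an \emph{equilibrium} we mean a zero of $f$ in
\[
\mathcal D=\{x: x^k\geq\zero\text{ for all }k,\ \textstyle\sum_kx^k\leq\one\}.
\]
The \emph{support} of a real or complex vector $x$ is $\{k:x^k\neq\zero\}$. The equilibrium with empty support is the disease-free equilibrium (DFE). For $m=2$, a coexistence equilibrium is one with support $\{1,2\}$.

The Jacobian $J=\partial f$ has blocks
\begin{equation}\label{eq:J}
J^{kk}=M^k-\diag F^k(x^k),\qquad J^{kl}=-\diag F^k(x^k)\quad(l\neq k),
\end{equation}
where $M^k=-D^k+S\,\partial F^k(x^k)$. A zero of $f$ is \emph{nondegenerate} if $J$ is nonsingular there, and \emph{hyperbolic} if $J$ has no eigenvalue on the imaginary axis.

If $x^l=\zero$, then block row $l$ of $J$ vanishes off the diagonal. Hence, at a point with support contained in $K$, the matrix $J$ is block triangular with diagonal blocks
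\begin{equation}\label{eq:blocks}
J_K=[J^{kl}]_{k,l\in K}\qquad\text{and}\qquad -D^l+SA^l\quad(l\notin K).
\end{equation}
Here $J_K$ is the Jacobian of the subsystem that contains only the viruses in $K$.

\subsection{Problem Statements}

We consider three questions about system~\eqref{eq:model}.
\begin{enumerate}[label=\roman*)]
\item On a given hypergraph, are the equilibria generically hyperbolic?
\item How many equilibria can there be, and can finiteness be guaranteed without a genericity hypothesis?
\item Which numbers of equilibria actually occur?
\end{enumerate}

\subsection{Preliminary Lemmas}

For $m=d=2$, the first lemma is \cite[Lemma~1]{GAYU}.

\begin{lemma}\label{lem:pos}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every equilibrium has $s\gg\zero$, and $x^k\gg\zero$ for all $k$ in its support.
\end{lemma}
\begin{proof}
If $s_i=0$, then \eqref{eq:model} gives $x_i^k=0$ for all $k$, so $s_i=1$, a contradiction. If $x_i^k=0$, it follows that $F_i^k(x^k)=0$, so $x_j^k=0$ whenever $a_{ij}^k>0$. Irreducibility then gives $x^k=\zero$.
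\end{proof}

The remaining lemmas collect standard facts.

\begin{lemma}[Perron--Frobenius \cite{BP}]\label{lem:PF}
Let $M$ be an irreducible Metzler matrix with $M\xi=\zero$ for some $\xi\gg\zero$. Then $0$ is a simple eigenvalue and has a positive left eigenvector. All other eigenvalues have negative real parts.
\end{lemma}

\begin{lemma}[Semialgebraic sets \cite{BCR}]\label{lem:real}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Projections and closures of semialgebraic sets are semialgebraic, and closure preserves dimension. A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds.
\item A semialgebraic null set in $\R^N$ lies in the zero set of a nonzero polynomial. Apart from a semialgebraic subset of dimension at most $N-2$, it is a smooth hypersurface near each of its points.
\item Under a smooth semialgebraic map, the points at which the derivative has rank at most $q$ have an image of dimension at most $q$.
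\item A connected open subset of $\R^N$ stays connected when a relatively closed semialgebraic set of dimension at most $N-2$ is removed.
\end{enumerate}
\end{lemma}

\begin{lemma}[Complex algebraic sets \cite{Mumford,Milnor}]\label{lem:cx}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A bounded algebraic subset of $\C^N$ is finite. The complement of a proper algebraic subset is open, dense and connected.
\item The projection to $\C^N$ of an algebraic subset of $\C^N\times\mathbb P^{N'}$ is algebraic. The projection of an algebraic subset of $\C^N\times\C^{N'}$ is either dense or contained in a proper algebraic subset.
\item Let $g:\C^N\to\C^N$ be a polynomial map with no zero on the boundary of a ball. The number of its zeros in the ball, counted with multiplicity, is its Brouwer degree, and is therefore unchanged by small perturbations. Multiplicities are positive, and equal $1$ exactly at nondegenerate zeros.
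\end{enumerate}
\end{lemma}

\section{Generic finiteness and hyperbolicity of equilibria}

We fix the hypergraph and vary a vector $\theta=(\theta_i^k)\gg\zero$ of $mn$ parameters, in one of two ways:
\begin{itemize}
\item[(H)] the healing rates are $\delta_i^k=\theta_i^k$;
\item[(C)] the pairwise matrices are $A^k=\diag(\theta^k)\bar A^k$, with $\bar A^k$ fixed.
\end{itemize}
All other parameters keep arbitrary fixed values. The next assumption holds automatically when $d\leq2$, and is needed only for hyperbolicity when $m\geq3$.

\begin{assumption}\label{as:3}
For each $k$, either $F^k$ is linear or $Q^k\neq0$.
\end{assumption}

\begin{theorem}\label{thm:hyp}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. In each of the cases (H) and (C) there is a nonzero polynomial $\Psi$ such that, whenever $\Psi(\theta)\neq0$:
\begin{enumerate}[label=\roman*)]
\item system~\eqref{eq:model} has finitely many equilibria, and all are nondegenerate;
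\item all equilibria are hyperbolic, provided that $m\leq2$ or Assumption~\ref{as:3} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Theorem~\ref{thm:hyp} answers question i) in the stated cases. It applies to equilibria of every support. By the stable manifold theorem, it also shows that in these generic systems a trajectory that converges does so exponentially fast.

\begin{remark}\label{rem:fubini}
Fix the healing rates, the HOI and the zero patterns of the $A^k$. In logarithmic coordinates for the nonzero entries, scaling the rows is translation along a linear subspace. The exceptional matrices form a semialgebraic set, so case (C) and Fubini's theorem give the conclusions for almost all $A^k$ with these patterns. Thus Theorem~\ref{thm:hyp} contains both halves of \cite[Theorem~1]{GAYU}.
\end{remark}

\section{Upper bounds on the number of equilibria}

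For integers $j,r\geq0$, define
\begin{equation}\label{eq:c}
\nu_j=1+d+\dots+d^j,\qquad c_r=\sum_{j=0}^r(-1)^{r-j}\binom rj\nu_j^{\,n}.
\end{equation}
Binomial inversion gives $\sum_{K\subseteq[m]}c_{|K|}=\nu_m^{\,n}$.

Let $H_i^k$ be the part of degree $d$ of $G_i^k:=F_i^k/\delta_i^k$. We call the system \emph{regular} if $\xi=\zero$ is the only solution in $\C^{mn}$ of
\begin{equation}\label{eq:inf}
\Big(\sum_{l}\xi_i^l\Big)H_i^k(\xi^k)=0,\qquad
\xi_i^kH_i^l(\xi^l)=\xi_i^lH_i^k(\xi^k)\qquad\text{for all }i,k,l.
\end{equation}
For $d\geq2$, this condition does not involve the pairwise matrices.

\begin{theorem}\label{thm:upper}
Consider system~\eqref{eq:model} under Assumption~\ref{as:1}.
\begin{enumerate}[label=\roman*)]
\item For each $K\subseteq[m]$, at most $c_{|K|}$ nondegenerate equilibria have support $K$. In total, there are at most $\nu_m^{\,n}$ nondegenerate equilibria.
\item If the system is regular, the same bounds hold for all equilibria, degenerate or not.
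\item For fixed healing rates, the system is regular unless the vector of all coefficients of degree $d$ lies in a certain proper algebraic subset.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal P$ be the complex vector space of all families $p=(G_i^k)$, where $G_i^k$ is a polynomial in $x^k$ of degree at most $d$ without constant term. Define $g_p:\C^{mn}\to\C^{mn}$ by
\[
(g_p)_i^k(x)=-x_i^k+s_iG_i^k(x^k).
\]
For the family $G_i^k=F_i^k/\delta_i^k$, the maps $f$ and $g_p$ have the same zeros and the same nondegenerate zeros. Let $\mathcal R\subseteq\mathcal P$ be the set of regular families. Equations~\eqref{eq:inf} are homogeneous in $\xi$, so $\mathcal P\setminus\mathcal R$ is algebraic by Lemma~\ref{lem:cx}(b).

\emph{Step 1: there is $p_*\in\mathcal R$ with exactly $\nu_m^{\,n}$ zeros, all nondegenerate.}
We let $G_i^k$ depend only on $x_i^k$. The nodes then decouple, and it suffices to treat one node, with state $z\in\C^m$ and $s=1-\sum_kz_k$.

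For $d=1$, take $G^k=(k+1)z_k$. If $z_k\neq0$ at a zero, then $s=1/(k+1)$. The zeros are therefore the origin and one point on each coordinate axis, which makes $m+1=\nu_m$ in all. At the origin, the eigenvalues of the Jacobian are $1,\dots,m$. At the zero on axis $k$, they are $-k$ and $(l-k)/(k+1)$ for $l\neq k$. So all zeros are nondegenerate. The second equation of~\eqref{eq:inf} allows at most one nonzero coordinate, and the first equation then forces it to vanish.

For $d\geq2$, take $G^k=\kappa z_k(2^kz_k)^{d-1}$ with $\kappa\neq0$. A point with nonempty support $K$ is a zero if and only if $\kappa s(2^kz_k)^{d-1}=1$ for all $k\in K$. Put $k_0=\min K$ and $y=2^{k_0}z_{k_0}$. The conditions become
\begin{equation}\label{eq:ref}
2^kz_k=\omega_ky\quad(k\in K),\qquad \kappa(1-\chi y)y^{d-1}=1,
\end{equation}
where $\omega_k^{d-1}=1$, $\omega_{k_0}=1$ and $\chi=\sum_{k\in K}\omega_k2^{-k}$. The first term of $\chi$ exceeds the sum of the moduli of the others, so $\chi\neq0$. Choose $\kappa$ so that the last equation in~\eqref{eq:ref} has $d$ simple roots for each of the finitely many values of $\chi$. The number of zeros is then
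\[
1+\sum_{j=1}^m\binom mj d(d-1)^{j-1}=1+\frac{d(d^m-1)}{d-1}=\nu_m .
\]
The coordinates outside the support contribute eigenvalues $-1$. On the support, the equations are reduced to the triangular system~\eqref{eq:ref} by subtraction, substitution and division by nonvanishing factors. Hence every zero is nondegenerate.

Finally, suppose that $\xi\neq\zero$ solves~\eqref{eq:inf}. By the second equation, $(2^k\xi_k)^{d-1}$ is constant on the support of $\xi$. Thus $\sum_k\xi_k=\chi y\neq0$ for some $\chi$ as above, which contradicts the first equation.

This completes Step 1. It follows that $\mathcal R$ is open, dense and connected. Since regularity involves only the coefficients of degree $d$, statement iii) follows too.

\emph{Step 2: for every $p\in\mathcal R$, the map $g_p$ has exactly $\nu_m^{\,n}$ zeros, counted with multiplicity.}
Every zero satisfies
\[
x_i^k=s_iG_i^k(x^k)\qquad\text{and hence}\qquad x_i^kG_i^l(x^l)=x_i^lG_i^k(x^k).
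\]
Suppose that $p_t\to p\in\mathcal R$, that $g_{p_t}(x_t)=\zero$, and that $\|x_t\|\to\infty$. Along a subsequence, $x_t/\|x_t\|\to\xi\neq\zero$. Dividing both displayed equations by $\|x_t\|^{d+1}$ and passing to the limit gives~\eqref{eq:inf}, a contradiction.

So one ball contains all zeros for all parameters near $p$. By Lemma~\ref{lem:cx}(a) and (c), the number of zeros counted with multiplicity is finite and locally constant on $\mathcal R$. By connectedness and Step 1, it equals $\nu_m^{\,n}$.

\emph{Step 3: for a dense set of $p$, exactly $c_{|K|}$ zeros have support $K$.}
For $p$ near $p_*$, the $\nu_m^{\,n}$ nondegenerate zeros persist, and by Step 2 there are no others. So the set of $p$ that have a degenerate zero is not dense. By Lemma~\ref{lem:cx}(b), it lies in a proper algebraic subset. Hence the set $\mathcal R'$ of regular $p$ with only nondegenerate zeros is dense.

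Let $p\in\mathcal R'$ and $L\subseteq[m]$. The zeros with support contained in $L$ are the zeros of the subsystem with virus set $L$. This subsystem is regular, as one sees by extending $\xi$ by zeros. Its zeros are nondegenerate by~\eqref{eq:blocks}. By Step 2 there are exactly $\nu_{|L|}^{\,n}$ of them. Inclusion--exclusion over $L\subseteq K$ gives the claim.

\emph{Step 4: conclusion.}
Let $p\in\mathcal P$ be arbitrary, and take $q$ zeros with support $K$ that are isolated among the complex zeros. They are isolated zeros of the subsystem with virus set $K$. In the state space of that subsystem, surround them by disjoint balls that contain no other zero, and on which $x^k\neq\zero$ for all $k\in K$. By Lemma~\ref{lem:cx}(c), each ball contains a zero for every sufficiently close $p'\in\mathcal R'$. Step 3 gives $q\leq c_{|K|}$.

Nondegenerate zeros are isolated, which proves i). In a regular system all zeros are isolated by Step 2, which proves ii).
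\end{proof}

For the model of \cite{GAYU}, regularity follows from a simple inequality.

\begin{prop}\label{prop:dominant}
Let $m=d=2$, let Assumption~\ref{as:1} hold, and suppose that
\begin{equation}\label{eq:dom}
b_{iii}^k>\sum_{(j,h)\neq(i,i)}b_{ijh}^k\qquad\text{for all }i\in[n],\ k\in[2].
\end{equation}
Then, for all healing rates and all pairwise matrices, system~\eqref{eq:model} has at most $7^n$ equilibria. At most $7^n-2\cdot3^n+1$ of them are coexistence equilibria.
\end{prop}
\begin{proof}
Suppose that $\xi\neq\zero$ solves~\eqref{eq:inf}. After scaling, $\xi_i^k=1=\|\xi\|$ for some $i,k$. Let $l$ be the other virus. By~\eqref{eq:dom}, $H_i^k(\xi^k)$ has positive real part, so the first equation of~\eqref{eq:inf} gives $\xi_i^l=-1$. By~\eqref{eq:dom} again, $H_i^l(\xi^l)$ has positive real part. But the second equation reads $H_i^l(\xi^l)=-H_i^k(\xi^k)$, a contradiction. So the system is regular, and Theorem~\ref{thm:upper} applies with $\nu_0=1$, $\nu_1=3$ and $\nu_2=7$.
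\end{proof}

Theorem~\ref{thm:upper} and Proposition~\ref{prop:dominant} answer question ii). Together with Theorem~\ref{thm:hyp}, they show that a generic system on any fixed hypergraph has at most $\nu_m^{\,n}$ equilibria.

\begin{remark}
For $d=1$, Theorem~\ref{thm:upper} shows that the classic bivirus model has at most $3^n-2^{n+1}+1$ nondegenerate coexistence equilibria. This complements the lower bounds in \cite{AY}. Also, for $d=1$ the number $c_r$ is the $r$th finite difference of a polynomial of degree $n$, so it vanishes for $r>n$. We recover the competitive exclusion principle that at most $n$ viruses survive at a nondegenerate equilibrium of the pairwise model.
\end{remark}

\section{Attainable numbers of equilibria}

The bounds above come from counting complex zeros. We now show that, for three-body HOI, all these zeros can lie in $\mathcal D$.

\begin{theorem}\label{thm:sharp}
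Let $d=2$, $m\geq1$ and $b>4m$. There is $\varepsilon\in(0,1)$, depending only on $m$ and $b$, with the following property. Let $n\geq1$, let Assumptions~\ref{as:1} and~\ref{as:2} hold with all $\delta_i^k=1$, and suppose that
\[
F_i^k(z)=bz_i^2+R_i^k(z),
\]
where $R_i^k$ has nonnegative coefficients whose sum is at most $\varepsilon$. Then:
\begin{enumerate}[label=\roman*)]
\item system~\eqref{eq:model} has exactly $(2^{m+1}-1)^n$ equilibria, all hyperbolic;
\item for every $K\subseteq[m]$, exactly $c_{|K|}$ of them have support $K$;
\item exactly $(m+1)^n$ of them are exponentially stable. For $m=2$, these include exactly $3^n-2^{n+1}+1$ coexistence equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a single node.}
Define $g:\R^m\to\R^m$ by $g_k(z)=-z_k+b\sigma z_k^2$, where $\sigma=1-\sum_lz_l$. At a zero whose support has size $j\geq1$, every nonzero coordinate equals $\zeta=1/(b\sigma)$, and $b\sigma(1-\sigma)=j$. Thus
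\[
\sigma=\tfrac12\big(1\pm\sqrt{1-4j/b}\big)\in(0,1).
\]
So the zero set $Z$ consists of the origin and two points for each nonempty support, $2^{m+1}-1$ points in all. Each has $z\geq\zero$ and $\sigma>0$.

Rows of $\partial g$ outside the support are those of $-I$. On the support, the diagonal block is $I-b\zeta^2\one\one^\top$. For $j\geq1$, the eigenvalues are therefore
\[
-1\quad(m-j\text{ times}),\qquad 1\quad(j-1\text{ times}),\qquad 2-1/\sigma\neq0 .
\]
All points of $Z$ are hyperbolic. The stable ones are the origin and the $m$ points with $j=1$ and $\sigma<1/2$.

\emph{Step 2: persistence under coupling.}
Choose $\kappa$ such that $\|(\partial g(z^*)-\mathrm i\omega I)^{-1}\|\leq\kappa$ for all $z^*\in Z$ and $\omega\in\R$. Choose $\varrho>0$ so that the closed balls of radius $\varrho$ about the points $z^*\in Z$ are disjoint, and so that on each of them:
\begin{itemize}
\item $\|z\|\leq1$, $0<\sigma<2$, and $\|\partial g(z)-\partial g(z^*)\|\leq1/(4\kappa)$;
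\item $z_k>0$ if $z_k^*>0$, and $b|z_k|\leq1/8$ if $z_k^*=0$.
\end{itemize}
Neither $\kappa$ nor $\varrho$ depends on $n$.

Order the coordinates by node. Then $f(x)=(g(x_i))_{i\in[n]}+e(x)$, where $x_i=(x_i^1,\dots,x_i^m)$ and $e_i^k=s_iR_i^k(x^k)$. Fix $x^*\in Z^n$, and let $J^*$ be block diagonal with blocks $\partial g(x_i^*)$. On the box $\|x-x^*\|\leq\varrho$ we have $\|e\|\leq2\varepsilon$ and $\|\partial e\|\leq(m+4)\varepsilon$. Take
\[
\varepsilon\leq\min\Big\{\frac14,\ \frac{\varrho}{4\kappa},\ \frac1{4\kappa(m+4)}\Big\}.
\]
Then $\|J(x)-J^*\|\leq1/(2\kappa)$ on the box. The map $x\mapsto x-(J^*)^{-1}f(x)$ has Lipschitz constant at most $1/2$, and moves the center by at most $\varrho/2$. So $f$ has exactly one zero $x$ in the box.

By the choice of $\kappa$, no matrix on the segment from $J^*$ to $J(x)$ has an eigenvalue on the imaginary axis. Hence $x$ is hyperbolic, and has as many unstable eigenvalues as $J^*$.

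\emph{Step 3: this zero lies in $\mathcal D$ and has the same support as $x^*$.}
Fix $k$, and suppose that $\mu=\max_j(-x_j^k)>0$, with the maximum attained at $i$. Since $\|x\|\leq1$, each monomial of degree one or two in $x^k$ is at least $-\mu$. Therefore
\[
-\mu=s_i\big(b(x_i^k)^2+R_i^k(x^k)\big)\geq-2\varepsilon\mu,
\]
which is impossible. So $x\geq\zero$. As $s\gg\zero$ on the box, $x\in\mathcal D$.

If $(x^*)^k\neq\zero$, then $x^k\neq\zero$ by the choice of $\varrho$. If $(x^*)^k=\zero$, the equilibrium equations give $\|x^k\|\leq2(1/8+\varepsilon)\|x^k\|$, so $x^k=\zero$.

\emph{Step 4: counting.}
On the simplex $\{z\geq\zero,\ \sigma\geq0\}$, the norm $\|g\|$ has a positive lower bound outside the chosen balls. Decrease $\varepsilon$ below this bound. Every equilibrium has $\|g(x_i)\|\leq\varepsilon$ for all $i$, so it lies in one of the boxes.

The equilibria thus correspond bijectively to $Z^n$, with the same supports and stability types. Exactly $\nu_{|L|}^{\,n}$ points of $Z^n$ have support contained in $L$, and exactly $(|L|+1)^n$ of those are stable. Inclusion--exclusion finishes the proof.
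\end{proof}

The polynomials $R_i^k$ can carry any strongly connected pairwise graphs and any additional three-body hyperedges, provided that the weights are small. Thus for $d=2$ none of the bounds in Theorem~\ref{thm:upper} can be lowered.

We next determine which smaller numbers occur in the bivirus model when the DFE is exponentially stable, that is, when $\rho((D^k)^{-1}A^k)<1$ for both viruses.

\begin{theorem}\label{thm:all}
Fix $n\geq1$ and $m=d=2$. Consider all systems~\eqref{eq:model} that satisfy Assumptions~\ref{as:1} and~\ref{as:2}, have $\rho((D^k)^{-1}A^k)<1$ for $k=1,2$, and have only nondegenerate equilibria.
\begin{enumerate}[label=\roman*)]
\item The numbers of coexistence equilibria that occur are exactly $0,2,4,\dots,7^n-2\cdot3^n+1$.
\item The total numbers of equilibria that occur are exactly $1,3,5,\dots,7^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Dividing each equation by its healing rate, we may assume that $D^k=I$. Let $p\in\R^N$ list the coefficients of all monomials of degree one and two in the $F_i^k$, and put
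\[
\Omega=\{p\gg\zero:\rho(A^1)<1,\ \rho(A^2)<1\}.
\]
This set is open and semialgebraic. It is connected, since any two of its points are joined to their entrywise minimum by segments in $\Omega$.

Let $\Sigma\subset\Omega$ be the set of $p$ with a degenerate equilibrium. It is semialgebraic, closed in $\Omega$ because $\mathcal D$ is compact, and null by Remark~\ref{rem:fubini}.

\emph{Step 1: equilibria cannot enter or leave $\mathcal D$.}
Let $\bar p\geq\zero$ have irreducible pairwise matrices of spectral radius less than one, and let $\bar x$ be an equilibrium with support $K$. We claim that, for $(x,p)$ near $(\bar x,\bar p)$, every real zero $x$ of $f$ lies in $\mathcal D$ and has support $K$.

Indeed, the inequalities $s\gg\zero$ and $x^k\gg\zero$ for $k\in K$ persist. For $l\notin K$, the equation for virus $l$ has the form
\[
\big(-I+SA^l+O(\|x^l\|)\big)x^l=\zero.
\]
The matrix here is invertible, because $\rho(SA^l)\leq\rho(A^l)<1$ at $(\bar x,\bar p)$. So $x^l=\zero$, which proves the claim.

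By the implicit function theorem and compactness, the number of equilibria of each support is now locally constant near any such $\bar p$ whose equilibria are all nondegenerate. In particular, it suffices to consider $p\in\Omega\setminus\Sigma$.

\emph{Step 2: at a typical point of $\Sigma$, only one equilibrium is degenerate.}
Partition the set
\[
\{(x,p):p\in\Omega,\ x\text{ is a degenerate equilibrium for }p\}
\]
into finitely many smooth semialgebraic strata. Let $\Sigma_0$ be the closure in $\Omega$ of the union of two sets. The first consists of the points near which $\Sigma$ is not a smooth hypersurface. The second consists of the images of the points at which the projection of a stratum to $\Omega$ has rank at most $N-2$. By Lemma~\ref{lem:real}, $\dim\Sigma_0\leq N-2$, and $\Omega\setminus\Sigma_0$ is connected.

Fix $p\in\Sigma\setminus\Sigma_0$, a degenerate equilibrium $x$, and $w\neq\zero$ with $w^\top J(x)=0$. The tangent space of the stratum through $(x,p)$ projects onto the tangent space $T_p\Sigma$. So for each $\dot p\in T_p\Sigma$ there is $\dot x$ with $J\dot x+(\partial_pf)\dot p=\zero$. Consequently the linear functional
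\[
\Lambda_{x,w}(\dot p)=w^\top(\partial_pf)\dot p=\sum_{i,k}w_i^ks_i\dot F_i^k(x^k)
\]
vanishes on $T_p\Sigma$. Here $\dot F_i^k$ is the polynomial whose coefficients are given by $\dot p$.

The blocks $-I+SA^l$ in~\eqref{eq:blocks} are invertible. Hence $w_i^k\neq0$ for some $i$ and some $k$ in the support of $x$, and so $\Lambda_{x,w}\neq0$. The linear map $w\mapsto\Lambda_{x,w}$ thus embeds the left kernel of $J(x)$ in the one-dimensional annihilator of $T_p\Sigma$. Therefore $J(x)$ has corank one.

Let $x'$ be any degenerate equilibrium for $p$. Scale its left null vector $w'$ so that $\Lambda_{x',w'}=\Lambda_{x,w}$. For the pair $(i,k)$ just chosen, test with $\dot F_i^k=z_j$ and with $\dot F_i^k=z_j^2$. This gives
\[
w_i^ks_ix_j^k=(w')_i^ks_i'(x')_j^k\neq0,\qquad
w_i^ks_i(x_j^k)^2=(w')_i^ks_i'\big((x')_j^k\big)^2 .
\]
Dividing, we get $(x')^k=x^k$. Then $s'_j=x_j^k/F_j^k(x^k)=s_j$ for all $j$. The state of the other virus is $\one-s-x^k$, so $x'=x$.

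\emph{Step 3: crossing $\Sigma$.}
Keep $p$ and $x$ as in Step 2, take $v\notin T_p\Sigma$, and consider the parameters $p+\tau v$. Since $\Lambda_{x,w}(v)\neq0$, the matrix $[\,J\ \ (\partial_pf)v\,]$ has full row rank. The solutions of $f=\zero$ near $(x,\tau=0)$ therefore form an analytic arc. By Step 1, they are equilibria with the support of $x$.

The function $\tau$ is not constant on this arc, since otherwise $p$ would have infinitely many degenerate equilibria. It therefore vanishes to finite order at $(x,0)$. The numbers of points on the arc for small $\tau<0$ and small $\tau>0$ are $(1,1)$, $(2,0)$ or $(0,2)$.

All other equilibria for $p$ are nondegenerate. They are finite in number, and they persist. So, between the two sides of $\Sigma$ near $p$, the number of equilibria with the support of $x$ changes by $0$ or $\pm2$, and the numbers for the other supports do not change.

\emph{Step 4: conclusion.}
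If $F_i^k(\one)<1$ for all $i,k$, then $x_i^k\leq F_i^k(\one)\|x^k\|$ at any equilibrium, so the DFE is the only one. At the other extreme, Theorem~\ref{thm:sharp} provides a point of $\Omega\setminus\Sigma$ at which the bounds of Theorem~\ref{thm:upper} are attained.

By Step 3, the parity of each count extends to a locally constant function on the connected set $\Omega\setminus\Sigma_0$. So the coexistence count is always even and the total is always odd.

Suppose that one of these counts omits an intermediate value $q$ of the correct parity. By Step 3, each point of $\Omega\setminus\Sigma_0$ has a neighborhood in which, off $\Sigma$, the count is always below $q$ or always above $q$. Both cases occur, which contradicts connectedness.
\end{proof}

Theorem~\ref{thm:all} answers question iii) for the bivirus model with three-body HOI and an exponentially stable DFE.

\begin{remark}
The discussion after \cite[Proposition~4]{GAYU} states that, under the hypotheses of that proposition, the coexistence equilibria are odd in number and all unstable. This needs to be amended. The systems of Theorem~\ref{thm:sharp} with $m=2$ and $b=9$ satisfy those hypotheses, because $\rho(A^k)<1$ and $b/2>2$. They have an even number of coexistence equilibria, and for $n\geq2$ some of these are exponentially stable.
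\end{remark}

\section{Examples}

\textit{Example 1:} Take $m=2$ and $b=9$ in Theorem~\ref{thm:sharp}, and put $\zeta_\pm=(3\pm\sqrt5)/6$. An uncoupled node has the following seven equilibria.
\begin{center}
\begin{tabular}{lll}
equilibrium & eigenvalues & type\\\hline
$(0,0)$ & $-1,\ -1$ & stable\\
$(\zeta_+,0)$, $(0,\zeta_+)$ & $-1,\ (-5-3\sqrt5)/2$ & stable\\
$(\zeta_-,0)$, $(0,\zeta_-)$ & $-1,\ (-5+3\sqrt5)/2$ & saddle\\
$(1/3,1/3)$ & $1,\ -1$ & saddle\\
$(1/6,1/6)$ & $1,\ 1/2$ & source
\end{tabular}
\end{center}
Sufficiently weak coupling over strongly connected graphs gives the counts below. By Theorem~\ref{thm:upper}, no bivirus system with three-body HOI has more nondegenerate equilibria than the first two rows show.
\begin{center}
\begin{tabular}{lrrrr}
$n$ & 1 & 2 & 3 & 5\\\hline
all equilibria & 7 & 49 & 343 & 16807\\
coexistence equilibria & 2 & 32 & 290 & 16322\\
stable coexistence equilibria & 0 & 2 & 12 & 180
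\end{tabular}
\end{center}

\textit{Example 2:} Let $m=2$, $D^1=D^2=I$ and $A^1=A^2=A$, with $A$ irreducible, $\rho(A)>1$, and no HOI. If $\bar z$ is the single-virus endemic equilibrium, then $(t\bar z,(1-t)\bar z)$ is an equilibrium for every $t\in[0,1]$; see \cite{Liu,YAL}. So the exceptional set in Theorem~\ref{thm:hyp} cannot be dropped in general. Now add any three-body HOI that satisfy~\eqref{eq:dom}. However weak they are, and even if the two viruses remain identical, Proposition~\ref{prop:dominant} leaves at most $7^n$ equilibria.

\section{Conclusion}

For competitive SIS spread with three-body HOI, we found the exact maximum number of nondegenerate equilibria, for any number of viruses and for each set of survivors. We also showed that generic healing rates, or generic contact rates, make all equilibria hyperbolic. For two viruses, we gave an explicit condition for finiteness, and found all equilibrium counts of nondegenerate systems with an exponentially stable DFE.

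We have not determined the exact maxima for $d\neq2$, a range that includes the classic pairwise model. Nor do we know the largest possible number of stable equilibria; for $d=2$, Theorem~\ref{thm:sharp} shows only that it is at least $(m+1)^n$.

\begin{thebibliography}{99}
\bibitem{LY} A. Lajmanovich and J. A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol.~28, 1976.
\bibitem{Liu} J. Liu, P. E. Par\'e, A. Nedi\'c, C. Y. Tang, C. L. Beck, and T. Ba\c{s}ar, ``Analysis and control of a continuous-time bi-virus model,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.
\bibitem{YAL} M. Ye, B. D. O. Anderson, and J. Liu, ``Convergence and equilibria analysis of a networked bivirus epidemic model,'' \emph{SIAM J. Control Optim.}, vol.~60, 2022.
\bibitem{AY} B. D. O. Anderson and M. Ye, ``Equilibria analysis of a networked bivirus epidemic model using Poincar\'e--Hopf and manifold theory,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~22, 2023.
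\bibitem{Iacopini} I. Iacopini, G. Petri, A. Barrat, and V. Latora, ``Simplicial models of social contagion,'' \emph{Nat. Commun.}, vol.~10, 2019.
\bibitem{CB} P. Cisneros-Velarde and F. Bullo, ``Multi-group SIS epidemics with simplicial and higher-order interactions,'' arXiv:2005.11404, 2020.
\bibitem{KBS} I. Z. Kiss, C. Bick, and P. L. Simon, ``Decoding how higher-order network interactions shape complex contagion dynamics,'' arXiv:2410.15330, 2024.
\bibitem{Cui} S. Cui, F. Liu, H. Jard\'on-Kojakhmetov, and M. Cao, ``General SIS diffusion process with indirect spreading pathways on a hypergraph,'' arXiv:2306.00619, 2023.
\bibitem{tri} S. Gracy, M. Ye, B. D. O. Anderson, and C. A. Uribe, ``Towards understanding the endemic behavior of a competitive tri-virus SIS networked model,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~23, 2024.
\bibitem{GAYU} S. Gracy, B. D. O. Anderson, M. Ye, and C. A. Uribe, ``Competitive networked bivirus SIS spread over hypergraphs,'' arXiv:2309.14230, 2023.
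\bibitem{GAYUj} S. Gracy et al., ``Networked competitive bivirus SIS spread with higher order interactions,'' \emph{Automatica}, vol.~185, 2026.
\bibitem{MS} A. P. Morgan and A. J. Sommese, ``Coefficient-parameter polynomial continuation,'' \emph{Appl. Math. Comput.}, vol.~29, 1989.
\bibitem{CS} D. Cartwright and B. Sturmfels, ``The number of eigenvalues of a tensor,'' \emph{Linear Algebra Appl.}, vol.~438, 2013.
\bibitem{MacKay} R. S. MacKay and J.-A. Sepulchre, ``Multistability in networks of weakly coupled bistable units,'' \emph{Physica D}, vol.~82, 1995.
\bibitem{Celik} T. \"O. \c{C}elik, V. A. Isoldi, I. Portakal, and G. Zucal, ``Stable coexistence in ecologies and games,'' arXiv:2609.09286, 2026.
\bibitem{BP} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
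\bibitem{Mumford} D. Mumford, \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.
\bibitem{Milnor} J. Milnor, \emph{Singular Points of Complex Hypersurfaces}, Appendix~B. Princeton Univ. Press, 1968.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\end{thebibliography}

\section*{Appendix}

\subsection*{Parametrizing the equilibria by the state}

Fix a nonempty support $K$, and relabel it as $[r]$. Let $U$ be the convex open set of $(x^1,\dots,x^r)\gg\zero$ with $s\gg\zero$. On $U$, the equilibrium equations for the viruses in $K$ are equivalent to $\theta^K=\Theta(x)$, where $\theta^K=(\theta^k)_{k\in K}$ and
\begin{equation}\label{eq:Theta}
\Theta_i^k(x)=\frac{s_iF_i^k(x^k)}{x_i^k}\ \ \text{in case (H)},\qquad
\Theta_i^k(x)=\frac{\delta_i^kx_i^k/s_i-\tilde F_i^k(x^k)}{(\bar A^kx^k)_i}\ \ \text{in case (C)}.
\end{equation}
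Let $\hat J(x)$ be the matrix $J_K$ at the state $x$ and the parameters $\Theta(x)$. Both $\Theta$ and $\hat J$ are rational functions without poles in $U$. Throughout the proof of the next lemma, the parameters take the values $\Theta(x)$. In particular,
\begin{equation}\label{eq:eq}
SF^k(x^k)=D^kx^k .
\end{equation}

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and suppose that $r\leq2$ or Assumption~\ref{as:3} holds. Then either $\det\hat J$ vanishes identically on $U$, or $\Delta(\hat J)$ does not vanish identically on $U$.
\end{lemma}

\begin{proof}
\emph{The case $r=1$.} Take $x^1=(1-\eta)\one$, so that $S=\eta I$, and let $\eta\downarrow0$. In case (H), $M^1\to0$ and $\hat J\to-\diag F^1(\one)$. In case (C), $\eta\Theta$ and $M^1$ stay bounded, so~\eqref{eq:eq} gives $\eta\hat J\to-D^1$. In both cases $\hat J$ is Hurwitz for small $\eta$, and then $\Delta(\hat J)\neq0$.

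\emph{The case $r=2$.} Keep $x^1=(1-\eta)\one$ with such an $\eta$, take $x^2=t\one$, and let $t\downarrow0$. By~\eqref{eq:Theta}, $\Theta^2$ has a positive limit. By~\eqref{eq:J}, $\hat J$ tends to a block upper triangular matrix. Its first diagonal block is the Hurwitz matrix just found. Its second is $-D^2+\eta A^2$, which is irreducible and Metzler, and which annihilates $\one$.

By Lemma~\ref{lem:PF}, the limit has one simple zero eigenvalue, and all its other eigenvalues have negative real parts. So $\Delta$ is nonzero at the limit, and hence for small $t$.

\emph{The case $r\geq3$.} Suppose that $\Delta(\hat J)\equiv0$. We show in four steps that $\det\hat J\equiv0$.

\emph{Step 1: reduction to an $r\times r$ matrix.}
Take $x=t\xi$ with $\xi\gg\zero$. By~\eqref{eq:Theta}, $\Theta(t\xi)$ extends analytically to $t=0$, where it is positive. Let $D_0^k$ and $A_0^k$ be the values of $D^k$ and $A^k$ at $t=0$. They depend only on the ray through $\xi^k$.

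The matrix $M_0^k=-D_0^k+A_0^k$ is irreducible and Metzler, and $M_0^k\xi^k=\zero$. Let $\phi^k\gg\zero$ be its left null vector, normalized by $(\phi^k)^\top\xi^k=1$. Put
\[
\gamma_k=(\phi^k)^\top Q^k(\xi^k),\qquad \pi^k=\diag(\phi^k)D_0^k\xi^k\gg\zero .
\]
These are smooth functions of $\xi^k$ alone. Define the $r\times r$ matrix
\begin{equation}\label{eq:C}
C(\xi)=\diag(\gamma_1,\dots,\gamma_r)-\big[(\pi^k)^\top\xi^l\big]_{k,l}.
\end{equation}
All its off-diagonal entries are strictly negative.

By~\eqref{eq:eq},
\[
M^kx^k=S\big(\partial F^k(x^k)x^k-F^k(x^k)\big)=t^2Q^k(\xi^k)+O(t^3),
\qquad F^k(x^k)=tD_0^k\xi^k+O(t^2).
\]
Hence~\eqref{eq:J} gives
\[
(\phi^k)^\top\hat J^{kl}(t\xi)\,\xi^l=tC_{kl}+O(t^2).
\]
At $t=0$, the matrix $\hat J$ is block diagonal with blocks $M_0^k$. So $0$ is a semisimple eigenvalue of multiplicity $r$, and all other eigenvalues have negative real parts. By first-order perturbation theory for a semisimple eigenvalue \cite[Chapter~II, \S2.3]{Kato}, the $r$ eigenvalues of $\hat J(t\xi)$ near $0$ are $t\mu_a+o(t)$, where $\mu_1,\dots,\mu_r$ are the eigenvalues of $C(\xi)$.

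If $\Delta(C(\xi))$ were nonzero, then $\Delta(\hat J(t\xi))$ would be nonzero for small $t>0$. Therefore $\Delta(C(\xi))=0$ for every $\xi\gg\zero$.

\emph{Step 2: all principal minors of $C=C(\xi)$ of orders $r$ and $r-1$ vanish.}
Replacing each $\xi^l$ by $z_l\xi^l$, with $z_l>0$, leaves $\pi^l$ unchanged and multiplies $\gamma_l$ by $z_l$. It therefore replaces $C$ by $C\diag(z)$. So the polynomial $\Delta(C\diag(z))$ vanishes for all $z\gg\zero$, and hence for all $z\in\C^r$.

Consider $P(z)=\det(I-C\diag(z))$, which has degree at most one in each variable. For $k\neq l$, its coefficients of $z_k$, $z_l$ and $z_kz_l$ are
\[
-C_{kk},\qquad -C_{ll},\qquad C_{kk}C_{ll}-C_{kl}C_{lk}.
\]
Since $C_{kl}C_{lk}>0$, the third is not the product of the first two. In particular, $P$ is not constant. Moreover, $P$ is irreducible: two nonconstant factors would involve disjoint sets of variables, and choosing $z_k$ from one and $z_l$ from the other would make the third coefficient that product.

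Also, $P$ is not even. If it were, the diagonal of $C$ and its principal minors of order three would vanish. But with zero diagonal, the leading such minor is $C_{12}C_{23}C_{31}+C_{13}C_{21}C_{32}<0$.

Thus $P(z)$ and $P(-z)$ are distinct irreducible polynomials with constant term $1$, so their common zero set $Y$ has dimension at most $r-2$. If $C\diag(z)$ has eigenvalues $\pm\mu$ with $\mu\neq0$, then $z/\mu\in Y$. Such $z$ lie in the cone over $Y$, which has dimension at most $r-1$.

For all other $z$, a dense set, the equation $\Delta(C\diag(z))=0$ forces $0$ to be a multiple eigenvalue. The two lowest coefficients of the characteristic polynomial of $C\diag(z)$ therefore vanish identically in $z$. Up to sign, the coefficients of their monomials are the principal minors of $C$ of orders $r$ and $r-1$.

\emph{Step 3: a linear relation among the $\pi^l$.}
Let $\xi$ belong to the nonempty open set $O$ on which $C(\xi)$ has its largest rank. Choose $v\neq\zero$ with $Cv=\zero$, and an index $k$ with $v_k\neq0$.

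The principal submatrix that omits $k$ is singular. So there is $u\neq\zero$ with $u_k=0$ and $(u^\top C)_l=0$ for $l\neq k$. Since $0=u^\top Cv=(u^\top C)_kv_k$, we have $u^\top C=0$.

The rank is constant on $O$, so $v$ extends to a smooth family of null vectors near $\xi$. Differentiating $Cv=\zero$ gives $u^\top\dot Cv=0$ for every directional derivative $\dot C$. Vary only $\xi^k$, in an arbitrary direction $y\in\R^n$. Only row $k$ and column $k$ of $C$ change, and $\dot C_{lk}=-(\pi^l)^\top y$ for $l\neq k$. As $u_k=0$, we obtain $v_k\sum_lu_l(\pi^l)^\top y=0$ for all $y$. Therefore
\begin{equation}\label{eq:rel}
\sum_lu_l\pi^l=\zero .
\end{equation}
Combining this with $u^\top C=0$ and~\eqref{eq:C} gives $u_l\gamma_l=0$ for all $l$. So $u_l\neq0$ implies $Q^l=0$, and then $F^l$ is linear by Assumption~\ref{as:3}.

\emph{Step 4: the relation gives a left null vector of $\hat J$.}
Let $x=t\xi\in U$ with $\xi\in O$, and let $u_l\neq0$. Since $F^l$ is linear, \eqref{eq:Theta} gives the following exact formulas.
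\begin{itemize}
\item In case (H), $M^l=SM_0^l$ and $F^l(x^l)=tD_0^l\xi^l$. Put $w^l=S^{-1}\phi^l$.
\item In case (C), $M^l=M_0^l$ and $F^l(x^l)=tS^{-1}D_0^l\xi^l$. Put $w^l=\phi^l$.
\end{itemize}
In both cases,
\[
(w^l)^\top M^l=0,\qquad (w^l)^\top\diag F^l(x^l)=t(\pi^l)^\top S^{-1}.
\]
Set $w^l=\zero$ when $u_l=0$. By~\eqref{eq:J} and~\eqref{eq:rel}, the nonzero vector with blocks $u_lw^l$ is a left null vector of $\hat J(x)$. Thus the rational function $\det\hat J$ vanishes on a nonempty open subset of $U$, and so it vanishes identically.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hyp}}

Call a matrix \emph{good} if it is nonsingular when we are proving i), and if it has no eigenvalue on the imaginary axis when we are proving ii). For $K\subseteq[m]$, let $E_K$ be the set of $\theta$ for which some equilibrium with support $K$ has a Jacobian that is not good. This set is semialgebraic. By Lemma~\ref{lem:real}(b), it suffices to show that each $E_K$ is null. Finiteness then follows, because nondegenerate equilibria are isolated and the set of equilibria is compact.

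We first treat the block $J_K$ in~\eqref{eq:blocks}, for nonempty $K$. By Lemma~\ref{lem:pos}, the equilibria with support $K$ are the points of $U$ with $\Theta(x)=\theta^K$. Differentiating $f(x,\Theta(x))=\zero$ gives
\[
\hat J(x)=-(\partial_{\theta^K}f)\,\partial\Theta(x).
\]
The matrix $\partial_{\theta^K}f$ is diagonal, with entries $-x_i^k$ in case (H) and $s_i(\bar A^kx^k)_i$ in case (C). It is therefore invertible. So $\hat J(x)$ is singular exactly at the critical points of $\Theta$. By Sard's theorem, for almost every $\theta^K$ all equilibria with support $K$ have nonsingular $J_K$.

For ii), apply Lemma~\ref{lem:key}. If $\det\hat J\equiv0$, the preceding paragraph shows that for almost every $\theta^K$ there is no equilibrium with support $K$. Otherwise, $\Delta(\hat J)$ is a nonzero rational function. Its zero set in $U$ is null, and so is the image of that set under the smooth map $\Theta$. In either case, for almost every $\theta^K$, the block $J_K$ is good at all equilibria with support $K$.

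Fix such a $\theta^K$. The equilibria with support $K$ are isolated in $U$, hence countable, and they do not depend on $\theta^l$ for $l\notin K$. If $K$ is empty, the only one is the DFE. At each of these equilibria, and for each $l\notin K$,
\[
\det(-D^l+SA^l)\,\Delta(-D^l+SA^l)
\]
is a polynomial in $\theta^l$. It is not the zero polynomial, because the matrix is Hurwitz at large multiples of $\one$ in case (H), and at $\theta^l=\zero$ in case (C).

So, for almost every choice of the remaining parameters, all blocks in~\eqref{eq:blocks} are good at all these equilibria. By Fubini's theorem, $E_K$ is null. \hfill$\Box$

\end{document}
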